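# Spurious Skewness in One-Covariate Binary Regression with a Generalized Extreme Value Link and a Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Summary

Li, Wang, Lin and Dey (2016) combined a generalized extreme value link with a squared exponential Gaussian process prior, and read the skewness of the response curve from the posterior of the shape parameter $\xi$. We ask what this posterior does when the true link is symmetric. We keep their priors and take one bounded covariate, either equally spaced or drawn from a density bounded away from zero.

Suppose the data follow a logistic regression with a nonconstant entire latent function, or a probit regression with a nonconstant linear predictor. We prove that the posterior escapes to infinity, with $|\xi|$ of exact order $\log n$. For probit data whose latent function is a squared exponential Gaussian process path, the posterior leaves every compact set that contains no negative integer. For a linear probability model with nonzero slope, scaled to make events sufficiently rare, it concentrates within $n^{-c}$ of the negative integers. In each case the shape is selected for its ability to suppress complex singularities of the latent function.

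**Keywords:** Gaussian process; Generalized extreme value distribution; Identifiability; Link misspecification; Potential theory; Small ball probability

## 1. Introduction

In a binary regression $P(Y=1\mid x)=H(w(x))$, a parametric family of links lets the analyst ask whether the response curve is skewed. The generalized extreme value (GEV) family of Wang and Dey (2010) does this with one parameter $\xi$. The link is nearly symmetric at $\xi=\log 2-1\approx-0.31$, negatively skewed below that value, and positively skewed above it. Li et al. (2016) added a Gaussian process (GP) prior on $w$. They noted that the likelihood of this GP-GEV model does not identify $\xi$, and argued from simulations that $\xi$ can still be learned.

Two of their experiments motivate our question. In the first, data came from a GP-probit model. The estimates of $\xi$ were $-0.36$ at $n=200$ and $-0.56$ at $n=1000$, and both credible intervals covered $\log 2-1$. In the second, the labels 0 and 1 were exchanged, which takes a GEV link out of the GEV family. In either situation one might expect the posterior to settle at the shape that best imitates the true link, as in a misspecified parametric model (Berk, 1966). But here every shape can reproduce the true curve exactly, so the Kullback–Leibler divergence selects nothing. What, then, does the posterior of $\xi$ select?

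Three lines of research are related. The first concerns recovery of the response curve. Ghosal and Roy (2006) proved posterior consistency for a fixed link, van der Vaart and van Zanten (2008a) obtained rates, and Li et al. (2016) extended consistency to the GEV link. These results do not describe $\xi$.

The second concerns the influence of a prior on a parameter of interest. Poirier (1998) discussed learning without identification. Diaconis and Freedman (1986) showed that a Dirichlet prior on an error distribution can make the posterior of a location parameter inconsistent.

The third concerns parameters of a GP. The GEV link is a Box–Cox transformation of $-\log(1-p)$, so the model is a transformed GP in the sense of De Oliveira et al. (1997) and Rios and Tobar (2018). For the untransformed squared exponential kernel on a fixed domain, Qaqish et al. (2026) give sharp likelihood asymptotics under a correct model. Xu and Stein (2017) and Pramanick and Karvonen (2026) treat a fixed function observed without noise. The latter work is the closest to ours. It gives lower bounds on length-scale estimates when the function belongs to the reproducing kernel Hilbert space of a squared exponential kernel. We know of no corresponding result for a transformation parameter.

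We show that under common symmetric links the posterior of $\xi$ abandons the symmetric value, and that under logistic regression it diverges at rate $\log n$. In the logistic case, no shape puts the latent function in any squared exponential Hilbert space. The amplitude, the length scale and the shape must therefore be allowed to move together with $n$. Our main tool is a pair of direct and inverse approximation theorems for the squared exponential kernel in this regime.

Section 2 states the model and the results. Section 3 outlines the mechanism, Section 4 checks the examples, and Section 5 concludes. The remaining proofs are in the Appendices.

## 2. GP-GEV Binary Regression Under Other Links

### 2.1 Model and Priors

The covariate lies in $I=[-1,1]$; any compact interval reduces to this one. The $x_i$ are either equally spaced on $I$ or independent with a common density bounded away from zero on $I$. Given the covariates, the $y_i$ are independent Bernoulli variables with means $p_0(x_i)$. Throughout, $p_0$ is nonconstant and real analytic on $I$, with $0<p_0<1$.

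The fitted model is $p=H_\xi(w)$, where
$$H_\xi(w)=1-\exp\{-(1-\xi w)_+^{-1/\xi}\},\qquad H_0(w)=1-\exp(-e^w).$$
Given $(\alpha,\beta)$, the process $w$ is centered Gaussian with covariance $\alpha\exp\{-(x-x')^2/\beta\}$. The hyperparameters $\alpha$ and $\beta$ have independent inverse-gamma priors, and independently $\xi\sim N(0,\sigma^2)$. The constants in these priors are arbitrary, so the choices of Li et al. are included. We write $\Pi$ for the prior, $\Pi_n$ for the posterior, $\tau=1/\beta$, and $-\mathbb N=\{-1,-2,\dots\}$.

### 2.2 The Response Probability Function in the Complex Plane

Put $u=-\log(1-p_0)$ and $\ell=\log u$. The latent function that reproduces $p_0$ at shape $\xi$ is
$$f_\xi=H_\xi^{-1}(p_0)=\frac{1-u^{-\xi}}{\xi}=\int_0^{\ell}e^{-\xi y}\,dy .$$
It can be singular at complex points where $u$ is infinite or zero.

**Condition 1.** There is a nonempty, locally finite set $Z=Z_\infty\cup Z_0\subset\mathbb C\setminus I$, with at most one point on each ray from the origin, such that $\ell$ extends holomorphically to the slit plane
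$$S=\mathbb C\setminus\bigcup_{z\in Z}\{\lambda z:\lambda\ge1\}.$$
Moreover:

1. For $z\in Z_\infty$, the function $\ell$ continues along every path in a punctured disc about $z$. As $\zeta\to z$ with $\arg(\zeta-z)$ bounded, $u(\zeta)=\gamma_z\log(\zeta-z)+O(1)$, where $\gamma_z\neq0$.
2. For $z\in Z_0$, the function $u$ is holomorphic near $z$ and has a simple zero there.
3. $|u|$ is bounded away from zero on every bounded subset of $S$ at positive distance from $Z_0$.

**Proposition 1.** *Let $w_0$ be a nonconstant entire function that is real on $\mathbb R$. Condition 1 holds with $Z_0=\emptyset$ for:*

*(a) logistic regression, $p_0=1/(1+e^{-w_0})$;*

*(b) a GEV model with reversed labels, $p_0=1-H_{\xi_0}(w_0)$, where $\xi_0\le0$ and $1-\xi_0w_0>0$ on $I$;*

*(c) linear probit regression, $p_0(x)=\Phi(a+bx)$ with $b\ne0$.*

Every nonconstant polynomial is a possible $w_0$, as is almost every path of a squared exponential GP.

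### 2.3 Posterior of the Shape Parameter

**Theorem 1.** *Assume Condition 1 with $Z_0=\emptyset$. There are constants $c,C>0$ such that, with probability tending to one,*
$$\Pi_n\big(c\log n\le|\xi|\le C\log n\big)\ \ge\ 1-e^{-c(\log n)^2}.$$

**Remark 1.** The theorem does not determine the sign of $\xi$. Its proof also applies when the normal prior is truncated to a half-line $[\xi_{\min},\infty)$, and then $\xi\to+\infty$. With such a prior, logistic data are declared positively skewed under both codings of the response.

The next result covers the GP-probit model of the first motivating experiment.

**Theorem 2.** *Let $p_0=\Phi(w_0)$, where $w_0$ is drawn, independently of the design, from a centered squared exponential GP with fixed hyperparameters. For every positive sequence $c_n\to0$,*
$$\Pi_n\big(|\xi|\le c_n\log n,\ \operatorname{dist}(\xi,-\mathbb N)\ge n^{-c_n}\big)\to0$$
*in probability under the joint law of $w_0$ and the data. In particular, every compact set containing no negative integer has posterior probability tending to zero.*

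The negative integers can in fact attract the posterior.

**Theorem 3.** *Let $g$ be an entire function that is positive on $I$ and has a simple zero in $\mathbb C$. There are $\delta_0,c>0$ such that, if $p_0=\delta g$ with a fixed $\delta\in(0,\delta_0)$, then*
$$\Pi_n\big(\operatorname{dist}(\xi,-\mathbb N)\le n^{-c}\big)\to1\quad\text{in probability.}$$

An example is the linear probability model $p_0(x)=\delta(2+x)$.

## 3. Why a Large Shape Is Preferred

This section is an outline only. Let $L=\frac12\log n$. The posterior weight of a shape is governed by the prior probability that $H_\xi(w)$ lies within about $e^{-L}$ of $p_0$. For $|\xi|=o(L)$, the competitive hyperparameters have the form $\sqrt\alpha\approx e^{(d-1)L}$ and $\tau\approx sL$. They incur a cost $\mathcal D(d,s)L^2$ in log probability, which increases strictly with $s$.

An extremal function $G(z;d,s)$ measures how well the process can imitate a singularity at $z$. Lemma 8 shows that fitting $f_\xi$ forces $G\ge1$ at every singularity. This constraint prevents $s$ from being reduced.

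Now take $\xi=tL$ with $t>0$ small. Away from the singularities, magnitudes change by a factor $e^{O(t)L}$, which costs $O(t)L^2$. The normal prior adds $O(t^2)L^2$. But $|u|$ is unbounded near a point of $Z_\infty$, so there $|u^{-\xi}|\le e^{-MtL}$ with $M$ as large as we wish. We can therefore reduce $s$ by an arbitrarily large multiple of $t$, and the saving exceeds both costs.

At a zero of $u$, a negative integer shape removes the singularity altogether. This explains the exceptional values in Theorems 2 and 3.

## 4. Examples

We prove Proposition 1. In each case $Z_\infty$ consists of the first singularity of $u$ on each ray that meets one. Because $p_0=1-e^{-u}$, a lower bound on $|p_0|$ gives one on $|u|$. Once $u$ has no zeros on the simply connected set $S$, the function $\ell$ is holomorphic there.

### 4.1 Logistic Regression

Here $u=\log(1+e^{w_0})$. By Picard's theorem $1+e^{w_0}$ has zeros, and each is a logarithmic singularity of $u$. Also $|p_0|=|1+e^{-w_0}|^{-1}$ is bounded below on bounded sets.

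### 4.2 Reversed Labels

Here $p_0=e^{-v}$ and $u=-\log(1-e^{-v})$, with $v=(1-\xi_0w_0)^{1/|\xi_0|}$ if $\xi_0<0$ and $v=e^{w_0}$ if $\xi_0=0$. Every branch of $v$ is locally bounded, so $|p_0|$ is locally bounded below.

The singularities are the points where $v\in2\pi i\mathbb Z\setminus\{0\}$ and the zeros of $1-\xi_0w_0$. At the latter, $u=-\log v+O(1)$, so both kinds are logarithmic. Points of the first kind cannot accumulate at a zero of $1-\xi_0w_0$, where $v\to0$. They cannot accumulate elsewhere, since $v$ is nonconstant and continues across each side of a slit. If there were no singularity, $v$ would be a nonconstant entire function omitting $\pm2\pi i$, contrary to Picard's theorem.

### 4.3 Linear Probit Regression

The function $1-\Phi(\zeta)=\Phi(-\zeta)$ has zeros, since otherwise $\Phi$ would omit both 0 and 1. The zeros are simple because $\Phi'\neq0$. For $\operatorname{Re}\zeta>0$,
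$$\frac{1-\Phi(\zeta)}{\Phi'(\zeta)}=\int_{\mathbb R}\frac{\Phi'(t)}{\zeta+it}\,dt$$
has positive real part. On the imaginary axis $\operatorname{Re}\Phi=1/2$. Hence the zeros of $1-\Phi$ lie in the open left half-plane, and those of $\Phi$ lie in the open right half-plane. On the right half-plane, $u_*=-\log(1-\Phi)$ is holomorphic with $\operatorname{Re}u_*'>0$, so all its difference quotients have positive real part.

At a zero $\zeta^*$ of $\Phi$ we have $u_*(\zeta^*)=2\pi ik$ for an integer $k$. Suppose $\operatorname{Im}\zeta^*>0$. Comparing $\zeta^*$ with its conjugate gives $k\ge1$. Comparing any two distinct zeros gives $(k_2-k_1)\operatorname{Im}(\zeta_2-\zeta_1)>0$. So the strip $0<\operatorname{Im}\zeta<\operatorname{Im}\zeta^*$ contains at most $k-1$ zeros of $\Phi$, and by reflection at most $k-1$ zeros of $1-\Phi$.

Continue $-\log(1-\Phi)$ along the segment from $a$ to a point $\zeta$ near $\zeta^*$. The result is $u_*(\zeta)\pm2\pi ij$, where $j\le k-1$ counts the zeros of $1-\Phi$ in the triangle with vertices $a$, $\operatorname{Re}\zeta$ and $\zeta$. Thus $|u|$ is bounded below near each zero of $p_0$, and part 3 of Condition 1 follows. ∎

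## 5. Conclusion and Discussion

The GP-GEV posterior recovers the response curve. Yet in large samples its shape parameter rejects approximate symmetry under ordinary logistic and probit regression. A credible interval for $\xi$ that excludes $\log2-1$ is therefore not, by itself, evidence of a skewed link. Conclusions about asymmetry are better based on functionals of the identified curve $p$.

Our results concern one covariate, analytic response curves and the squared exponential kernel. The constants are not explicit, so we make no claim about the size of the effect in the data sets of Li et al., or about their predictive comparisons. We have not determined the sign in Theorem 1 under the untruncated prior, or which integers receive the mass in Theorem 3.

## Appendix A. The Squared Exponential Kernel

Throughout, $L=\frac12\log n$ is large, $c$ and $C$ are positive constants that may change, and $\|\cdot\|_I$ is the supremum norm on $I$. The process with $\alpha=1$ is denoted by $W_\tau$. For the two-constants theorem, regularized upper limits of subharmonic functions, and Hartogs' lemma, see Ransford (1995).

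The complex reproducing kernel Hilbert space $\mathbb H_\tau$ of $W_\tau$ consists of the entire functions with
$$\|h\|_\tau^2=\frac{2\tau}{\pi}\int_{\mathbb C}|h(z)|^2e^{-4\tau(\operatorname{Im}z)^2}dA(z)<\infty$$
(Steinwart et al., 2006). Let $\varphi_z(x)=\exp\{-\tau(x-\bar z)^2-2\tau(\operatorname{Im}z)^2\}$. For each $z$, the functions $(2\tau)^{j/2}(j!)^{-1/2}(\cdot-z)^j\varphi_z$, $j\ge0$, form an orthonormal basis. We use the following facts.

- **(H1)** $|h(z)|\le\|h\|_\tau e^{2\tau(\operatorname{Im}z)^2}$, and $\|h\|_\tau^2\le(\tau/\tau')\|h\|_{\tau'}^2$ for $\tau'\le\tau$.
- **(H2)** If $h(z)=0$, the basis expansion gives $\|h/(\cdot-z)\|_\tau\le\sqrt{2\tau}\,\|h\|_\tau$.
- **(H3)** $\|h(\cdot/\lambda)\|_{\tau/\lambda^2}=\|h\|_\tau$. Also $\|h_1h_2\|_{\tau_1+\tau_2}\le\|h_1\|_{\tau_1}\|h_2\|_{\tau_2}$ (Aronszajn, 1950).
- **(H4)** For real $x$, $\operatorname{Var}W_\tau^{(m)}(x)=(2\tau)^m(2m-1)!!\le(m!\,\rho_m)^2$, where $\rho_m=(4e\tau/m)^{m/2}$. Hence the Taylor polynomial of $h$ of degree $m-1$ has error at most $\rho_m\|h\|_\tau$ on $I$.
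- **(H5)** Let $\alpha\le e^{L^3}$ and $\tau\le L^3$. With conditional probability at least $1-e^{-L^3}$, $w$ is within $e^{-L^3}$ on $I$ of a polynomial of degree at most $L^4$. Indeed, the expected Taylor remainder is at most $\sqrt\alpha\sum_{j>L^4}\rho_j\le e^{-2L^3}$.

We also use the shifted ball inequalities (Kuelbs et al., 1994; van der Vaart and van Zanten, 2008b, Section 5). For real continuous $f$,
$$e^{-\|f\|_\tau^2/(2\alpha)}\le\frac{\Pi(\|w-f\|_I<\varepsilon\mid\alpha,\tau)}{P(\|W_\tau\|_I<\varepsilon/\sqrt\alpha)}\le\sup_{h\in\mathbb H_\tau:\ \|h-f\|_I\le\varepsilon}e^{-\|h\|_\tau^2/(2\alpha)},\tag{1}$$
where the left side is zero if $f\notin\mathbb H_\tau$.

Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of the covariance operator of $W_\tau$ on $L^2(I)$. Define
$$D(E,\tau)=\tfrac12\sum_j\log(1+e^{2E}\mu_j),\qquad \|h\|_{E,\tau}^2=e^{-2E}\|h\|_\tau^2+\|h\|_{L^2(I)}^2,$$
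$$B(z)=B(z;E,\tau)=\sup\{|h(z)|:\|h\|_{E,\tau}\le1\}.$$

A polynomial $P$ of degree less than $m$ satisfies $\|P\|_I\le m\|P\|_{L^2(I)}/\sqrt2$, and the Legendre reproducing kernel attains equality at $x=1$. Combining this with (H4), for $m\asymp L$ such that $\rho_me^E\le1$, gives
$$B\le CL\ \text{ on } I\qquad\text{whenever }E,\tau=O(L).\tag{2}$$

Next we use Gaussian-weighted polynomials, as do Karvonen and Suzuki (2022). For $\deg P\le m$ and $\tau'=\min(\tau,m)$, let $h_P(x)=P(x)e^{-\tau'(x-1)^2}$. By Bernstein's inequality, the coefficients of $P$ in powers of $x-1$ are at most $C^m\|P\|_{L^2(I)}$. The basis at $z=1$ and (H1) then give
$$\|h_P\|_\tau\le(\tau/\tau')^{1/2}(Cm/\tau')^{m/2}\|P\|_{L^2(I)}.\tag{3}$$
Also $e^{-4m}|P|\le|h_P|\le|P|$ on $I$. The min–max principle and (H4) yield
$$(\tau'/\tau)^{1/2}(c\tau'/m)^{m/2}\le\sqrt{\mu_m}\le\sqrt2\,\rho_m .\tag{4}$$
The constants in (3) and (4) are absolute.

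**Lemma 1.**

*(a) For all $E$ and $\tau$, $P(\|W_\tau\|_I<e^{-E})\le e^{1-D(E,\tau)}$.*

*(b) Uniformly for $(E,\tau)/L$ in a compact subset of $(0,\infty)^2$,*
$$D\le CL^2,\quad 0\le\partial_ED\le CL,\quad cL\le\partial_\tau D\le CL,\quad P(\|W_\tau\|_I<e^{-E})\ge e^{-D-o(L^2)}.$$

*(c) If $E\ge L/2$ and $L\le\tau\le L^3$, then $D\ge cL^2\log(\tau/L)$.*

*(d) $\limsup_nL^{-2}D(3L,sL)\to0$ as $s\to0$.*

*Proof.* Part (a) follows from the identity
$$e^{-D}=\mathbb E\exp\{-\tfrac12e^{2E}\|W_\tau\|_{L^2(I)}^2\}.\tag{5}$$
The first two bounds in (b) follow from $\mu_j\le2$ and the upper bound in (4). For any $\eta>0$ and $s$ small enough, the same bound makes the terms with $j\ge\eta L$ contribute $o(1)$ to $D(3L,sL)$. This proves (d).

The derivative of a Fredholm log-determinant as an endpoint moves outward is the resolvent kernel at that endpoint (see Tracy and Widom, 1994). For the kernel $e^{2E}e^{-\tau(x-x')^2}$ on $[-T,T]$, rescaling shows that the log-determinant is $2D(E+\frac12\log T,\tau T^2)$. At $T=1$ the resolvent kernel is the reproducing kernel of the norm $\|\cdot\|_{E,\tau}$. Therefore
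$$\tfrac12\partial_ED+2\tau\,\partial_\tau D=B(1;E,\tau)^2.\tag{6}$$

Suppose $E\ge c_0L$ and $c_0L\le\tau\le L^3$. Apply (3) to the extremal polynomial at $x=1$, with $m$ a small multiple of $L$. This gives $B(1)\ge cL$. Together with (2) and (6), it proves the bounds on $\partial_\tau D$. Integrating (6) along the rescaling from $(E-\frac14\log(\tau/L),L)$ to $(E,\tau)$ proves (c).

Finally, put $E'=E+8\log L$, so that $D(E',\tau)=D(E,\tau)+o(L^2)$. By (5),
$$P(\|W_\tau\|_{L^2(I)}\le L^2e^{-E'})\ge e^{-D(E',\tau)}-e^{-L^4/2}.$$
On this event, intersected with the event in (H5), the polynomial inequality above gives $\|W_\tau\|_I<e^{-E}$. ∎

By (b) and the Arzelà–Ascoli theorem, every subsequence of sample sizes has a further subsequence along which $L^{-2}D(dL,sL)$ converges locally uniformly on $(0,\infty)^2$. We call such a subsequence *regular* and denote the limit by $\mathcal D(d,s)$. This limit is locally Lipschitz, and its slopes in $s$ are locally bounded below by a positive constant.

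The next function is an analogue of the extremal function of Siciak (1962).

**Lemma 2.** *For $d\ge0$ and $s>0$, the limit $G(z;d,s)=\lim L^{-1}\log B(z;dL,sL)$ exists, is invariant under conjugation of $z$, and has the following properties.*

*(a) It is nondecreasing, superadditive and positively homogeneous in $(d,s)$.*

*(b) $\min\{d,s\operatorname{dist}(z,I)^2\}\le G(z;d,s)-2s(\operatorname{Im}z)^2\le d$.*

*(c) $G(\lambda z;d,s)\ge G(\lambda z;d,s/\lambda^2)\ge G(z;d,s)$ for $\lambda\ge1$.*

*(d) The convergence is locally uniform in $z\notin I$, and $G$ is jointly continuous on $(\mathbb C\setminus I)\times(0,\infty)^2$. It is harmonic in $z$ on $\{z\notin I:G<d\}$.*

*Proof.* Let $\tilde B(z)=\sup\{|h(z)|:\|h\|_\tau\le e^E,\ \|h\|_I\le1\}$. By (2), $\tilde B/\sqrt3\le B\le CL\tilde B$. For real $x$ we have $|\varphi_z(x)|=e^{-\tau|x-z|^2}$. Testing with a multiple of $\varphi_z$ and using (H1) gives the bounds in (b) for $L^{-1}\log\tilde B$. In particular $\tilde B\ge1$. By (H3), $\log\tilde B$ is superadditive in $(E,\tau)$, so Fekete's lemma gives the limit and (a). The dilation in (H3) gives (c), and the isometry $h\mapsto\overline{h(\bar{\,\cdot\,})}$ gives the symmetry.

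Bergman's formula (Bergman, 1970) states that
$$\nabla^2\log B(z)=2B(z)^{-2}\sup\{|h'(z)|^2:h(z)=0,\ \|h\|_{E,\tau}\le1\}.$$
Thus $0\le\nabla^2\log B(z)\le2A_z^2$, where $A_z$ is the norm of division by $(\cdot-z)$ on the functions vanishing at $z$. By (H2), $A_z^2\le\max\{2\tau,\operatorname{dist}(z,I)^{-2}\}$.

So $L^{-1}\log B$ and its Laplacian are locally bounded off $I$, uniformly in $L$. The interior gradient estimate for Poisson's equation gives equicontinuity, and hence locally uniform convergence. By (a), $G$ is concave in $(d,s)$. With (b), this gives joint continuity.

Suppose $G<d$ on a closed disc of radius $2r$ disjoint from $I$, and let $z$ lie in the concentric disc of radius $r$. If $h(z)=0$ and $\|h\|_{E,\tau}\le1$, then $|h(x)/(x-z)|\le|h(x)|/r$ for $|x-z|\ge r$. For $|x-z|<r$, the maximum principle bounds the quotient by $\max B/r$, the maximum being over the larger disc. Therefore
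$$A_z^2\le r^{-2}+2\tau e^{-2dL}\max B^2=O(1).$$
The Laplacian of $L^{-1}\log B$ tends to zero on the smaller disc, so $G$ is harmonic there. ∎

The direct approximation theorem adapts Hermite's contour formula (Walsh, 1969).

**Lemma 3.** *Fix $d,s>0$ and a rectifiable Jordan curve $\Gamma$ surrounding $I$. Let $F$, which may depend on $n$, be holomorphic on and inside $\Gamma$, and put $M=\max_\Gamma|F|e^{-L\min(G,d)}$. There is $h\in\mathbb H_{sL}$ with*
$$\|h\|_{sL}\le Me^{dL+o(L)},\qquad|h-F|\le M\,B(\cdot;dL,sL)\,e^{o(L)},$$
*the second bound holding uniformly on compact sets inside $\Gamma$.*

*Proof.* With $\tau=sL$, let $\iota(x)=(\tau/\pi)^{1/2}\int_{-T}^Te^{-\tau(x-t)^2}dt$. For a large fixed $T$, we have $\|\iota\|_\tau\le C\sqrt L$, and $|\iota-1|\le e^{-dL}$ on and inside $\Gamma$.

Let $k_z$ be the reproducing kernel at $z$ for the norm $\|\cdot\|_{dL,\tau}$, scaled so that $k_z(z)=1$. Then $\|k_z\|_\tau\le e^{dL}/B(z)$ and $|k_z(x)|\le B(x)/B(z)$. Define
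$$h(x)=\frac1{2\pi i}\oint_\Gamma F(z)\,\frac{\iota(x)-\iota(z)k_z(x)}{z-x}\,dz .$$
The numerator vanishes at $x=z$, so (H2) and Lemma 2(d) give the norm bound. For $x$ inside $\Gamma$, Cauchy's formula gives
$$h(x)-F(x)=\{\iota(x)-1\}F(x)-\frac1{2\pi i}\oint_\Gamma\frac{F(z)\iota(z)k_z(x)}{z-x}\,dz .$$
Since $|F|\le Me^{dL}$ and $B\ge1/\sqrt3$, the second bound follows. ∎

## Appendix B. Prior Mass Near the True Curve

Put $\omega=1+\|\ell-\ell(0)\|_I$ and $\omega_0=\omega+|\ell(0)|$. Consider the probabilities $p$ with $|\log\{-\log(1-p)\}-\ell(0)|\le\omega$. On this interval, the derivative of $H_\xi^{-1}$ lies between $cu(0)^{-\xi}e^{-\omega|\xi|}$ and $Cu(0)^{-\xi}e^{\omega|\xi|}$. Since $H_\xi$ is monotone, it follows that, pointwise on $I$,
$$c\min\{1,\ u(0)^\xi e^{-\omega|\xi|}|w-f_\xi|\}\le|H_\xi(w)-p_0|\le Ce^{\omega_0|\xi|}|w-f_\xi|.\tag{7}$$

Define
$$\varepsilon_\xi=L^{12}u(0)^{-\xi}e^{\omega|\xi|-L},\qquad Q(\xi,\alpha,\tau)=\Pi(\|w-f_\xi\|_I<\varepsilon_\xi\mid\xi,\alpha,\tau),$$
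$$\pi_n=\Pi(\|H_\xi(w)-p_0\|_I\le e^{-L}),\qquad U_n(\Xi)=\Pi(\xi\in\Xi,\ \tau\le L^3,\ \|w-f_\xi\|_I<\varepsilon_\xi).$$

We first reduce the posterior to a ratio of prior masses, in the manner of Castillo (2008).

**Lemma 4.** *For any Borel sets $\Xi_n$, with probability tending to one,*
$$\Pi_n(\xi\in\Xi_n)\le e^{2L}\{U_n(\Xi_n)+e^{-cL^3}\}/\pi_n .$$

*Proof.* If $\|p-p_0\|_I\le n^{-1/2}$, the log likelihood ratio has bounded mean and variance. By the Jensen and Chebyshev inequalities, the integrated likelihood ratio exceeds $e^{-L}\pi_n$ with probability tending to one.

Outside a set of prior mass $e^{-cL^3}$, we have $|\xi|\le L^{3/2}$, $\alpha\le e^{L^3}$, $\tau\le L^3$, and the event in (H5). For these shapes, $f_\xi$ is holomorphic and bounded by $e^{CL^{3/2}}$ on a fixed ellipse around $I$. Hence $w-f_\xi$ is within $2e^{-L^3}=o(\varepsilon_\xi)$ of a polynomial of degree at most $L^4$.

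Divide $I$ into $\lceil L^9\rceil$ equal cells $J$, and suppose $\|w-f_\xi\|_I\ge\varepsilon_\xi$. Markov's inequality $\|P'\|_I\le(\deg P)^2\|P\|_I$ gives a cell on which $w-f_\xi$ has constant sign and modulus at least $\varepsilon_\xi/2$. For that cell, (7) shows that
$$T_J=n^{-1/2}\sum_i\{y_i-p_0(x_i)\}1_J(x_i)$$
has mean of modulus at least $cL^3$ under $H_\xi(w)$.

By Hoeffding's inequality, the test that rejects when $\max_J|T_J|>L^2$ has both error probabilities at most $e^{-cL^4}$. So the posterior numerator, restricted to acceptance, has expectation at most $U_n(\Xi_n)+e^{-cL^3}$. It exceeds $e^L$ times this bound with probability at most $e^{-L}$. ∎

**Lemma 5.** *Let $s>0$, $t\ge0$ and $d>q>1+\omega_0t$. Let $\Gamma$ be as in Lemma 3, and write $G=G(\cdot;d,s)$. Assume one of the following.*

*(a) $t=0$, some fixed $f_{\xi^*}$ is holomorphic on and inside $\Gamma$, and $G>q$ on $\Gamma$.*

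*(b) $t>0$, $\ell$ is holomorphic on and inside $\Gamma$, and $\min(G,d)+t\log|u|>q$ on $\Gamma$.*

*Then $\log\pi_n\ge-D(dL,sL)-t^2L^2/(2\sigma^2)-o(L^2)$.*

*Proof.* In case (a), apply Lemma 3 to $f_{\xi^*}$. In case (b), put $\xi^*=tL$, apply Lemma 3 to $u^{-\xi^*}$, and replace the approximant $h$ by $(\iota-h)/\xi^*$. In both cases, using (2), we obtain $h$ with
$$\|h\|_{sL}=o(e^{(d-q)L}),\qquad\|h-f_{\xi^*}\|_I\le e^{-qL}.$$
Averaging $h(x)$ with $\overline{h(\bar x)}$ makes it real on $I$.

Restrict the parameters to $|\xi-\xi^*|\le e^{-CL}$, $\frac12\le\alpha e^{-2(d-q)L}\le1$ and $sL\le\tau\le sL+1$. This set has prior mass $\exp\{-t^2L^2/(2\sigma^2)-O(L)\}$. For $C$ large, it satisfies $\|f_\xi-f_{\xi^*}\|_I\le e^{-qL}$. By (1), (H1) and Lemma 1(b), the event $\|w-h\|_I<e^{-qL}$ has conditional probability at least $e^{-D(dL,sL)-o(L^2)}$. On that event, (7) gives $\|H_\xi(w)-p_0\|_I\le e^{-L}$. ∎

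In case (a), take $\Gamma$ to be a small ellipse, $d=3$, $q=2$ and $s$ large. Lemma 2(b) then gives
$$\pi_n\ge e^{-CL^2}.\tag{8}$$

We turn to upper bounds. Call a circle a *probe* if $\ell$ can be continued from 0 to the circle and then once around it counterclockwise, with an increment $\Delta$ of one of two kinds: $\operatorname{Re}\Delta\ne0$ (first kind) or $\Delta=2\pi i$ (second kind).

Under Condition 1, write points near $z\in Z$ as $z(1+re^{i\theta})$, with $0<\theta<2\pi$ on $S$. There are probes with arbitrarily small $r$ that start at some $|\theta|<\pi/2$. For $z\in Z_0$, every small circle is a probe of the second kind.

For $z\in Z_\infty$, the increment $\Delta$ is holomorphic in the starting point and tends to zero as $r\to0$. If $\operatorname{Re}\Delta$ vanished on an open set, then $\Delta\equiv0$. The function $u$ would be single-valued with logarithmic growth, and hence bounded, which is false. So probes of the first kind exist.

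**Lemma 6.** *Fix a probe and $c>0$. Suppose $h$ is entire, $0<|\xi|\le L$, and $|(h-f_\xi)u^\xi|\le e^{-cL}$ along the probe. Then, for large $n$, the probe is of the second kind and $\operatorname{dist}(\xi,-\mathbb N)\le Le^{-cL}$.*

*Proof.* We have $(1-\xi h)u^\xi=1-\xi(h-f_\xi)u^\xi$. The logarithm of this function changes by at most $4|\xi|e^{-cL}$ around the circle. The change equals $2\pi iN+\xi\Delta$, where $N\ge0$ counts the enclosed zeros of $1-\xi h$. Hence $|\Delta+2\pi iN/\xi|\le4e^{-cL}$. This excludes $\operatorname{Re}\Delta\neq0$. If $\Delta=2\pi i$, it forces $N\ge1$ and $|\xi+N|\le Le^{-cL}$. ∎

**Lemma 7.** *Fix a probe. Fix also an ellipse around $I$ and a finite chain of discs carrying the continuation to and around the probe, with $|\ell-\ell(0)|\le M_0$ on these sets. There is $\kappa>0$, depending only on this geometry and $M_0$, with the following property.*

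*Fix $C_0$, and suppose that $0<|\xi|\le\kappa L$, $\tau\le L^3$ and $Q(\xi,\alpha,\tau)\ge e^{-C_0L^2}$. If the probe is of the second kind, suppose also that $\operatorname{dist}(\xi,-\mathbb N)\ge e^{-\kappa L}$. Put $E=\log(\sqrt\alpha/\varepsilon_\xi)$. Then, for large $n$,*
$$E\ge L-2\omega|\xi|-O(\log L),\qquad D(E,\tau)\ge\kappa L^2,$$
*and $(E,\tau)/L$ lies in a fixed compact subset of $(0,\infty)^2$.*

*Proof.* By (1) and Lemma 1(a), $D(E,\tau)\le C_0L^2+1$, and there is $h$ with
$$\|h-f_\xi\|_I\le\varepsilon_\xi,\qquad\|h\|_\tau\le CL\varepsilon_\xi e^E.\tag{9}$$
The oscillation of $f_\xi$ on $I$ is at least $cu(0)^{-\xi}e^{-\omega|\xi|}$. This is much larger than $\varepsilon_\xi$ if $\kappa\le1/\{10(1+M_0)\}$. Since $\|h\|_\tau\ge\|h\|_I$, the first claim follows. In particular, $E\ge3L/4$.

Let $m=\lceil\kappa_1L\rceil$, where $\kappa\le\kappa_1$, and suppose $e^E\rho_m\le1$. By (H4), a polynomial $P$ of degree less than $m$ is within $CL\varepsilon_\xi$ of $f_\xi$ on $I$. Consider
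$$\Psi=u(0)^\xi(P-f_\xi)=u(0)^\xi\{P-f_\xi(0)\}-\int_0^{\ell-\ell(0)}e^{-\xi y}dy .$$
On $I$ we have $|\Psi|\le e^{-L/2}$. On the ellipse and the chain, Bernstein's inequality gives $|\Psi|\le e^{C_1\kappa_1L}$. Repeated use of the two-constants theorem gives $|\Psi|\le e^{-\vartheta L+C_1\kappa_1L}$ on the probe. Here $\vartheta>0$ and $C_1$ depend only on the geometry and $M_0$. For small $\kappa_1$ and $\kappa$, this contradicts Lemma 6. Therefore
$$E\ge\tfrac m2\log\{m/(4e\tau)\}.\tag{10}$$

Now let $m'=\lceil\kappa_2L\rceil$, with $\kappa_2\le\kappa_1/12$ small. By (4) and (10),
$$\tfrac12\log\mu_{m'}\ge-\tfrac{m'}2\log^+(m'/\tau)-Cm'-\tfrac32\log L\ge-\tfrac E4-\tfrac E4 .$$
Thus $D\ge m'E/2$, which proves the second claim if $\kappa\le\kappa_2/4$. It also gives $E\le CL$. Then (10) gives $\tau\ge cL$, and Lemma 1(c) gives $\tau\le CL$. ∎

Along a regular subsequence, put $\Lambda=\limsup(-L^{-2}\log\pi_n)$. The next lemma is the inverse theorem. Its proof is an overconvergence argument of the type used for polynomials by Ostrowski and Walsh (see Walsh, 1969).

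**Lemma 8.** *Assume Condition 1, and let $c_n\to0$. Let $\Xi_n=[-c_nL,c_nL]$; if $Z_0\neq\emptyset$, remove from it the points with $\operatorname{dist}(\xi,-\mathbb N)<e^{-c_nL}$. Suppose $U_n(\Xi_n)\ge e^{-o(L^2)}\pi_n$ along a regular subsequence. Then there are $d\ge1$ and $s>0$ such that $\mathcal D(d,s)\le\Lambda$ and $G(\cdot;d,s)\ge1$ on $Z$.*

*Proof.* Choose $\xi_n\in\Xi_n\setminus\{0\}$, $\alpha_n$ and $\tau_n\le L^3$ with $Q\ge U_n(\Xi_n)/2$. By (8) and Lemma 7, we may pass to a subsequence on which $(E_n,\tau_n)/L\to(d,s)$, with $d\ge1$ and $s>0$. By (1) and Lemma 1(a), $\mathcal D(d,s)\le\Lambda$.

By continuity, it suffices to show that $G=G(\cdot;d,s')$ is at least 1 on $Z$ for each $s'>s$. By (9) and (H1), there are functions $h_n$ with
$$\|h_n\|_{s'L}\le e^{(d-1)L+o(L)},\qquad\|h_n-f_{\xi_n}\|_I\le e^{-L+o(L)}.$$
Suppose $G_0=\inf_ZG<1$. Since $G\ge d\ge1$ outside a bounded set, the infimum is attained at some $z_0\in Z$.

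Let $\chi$ be the upper semicontinuous regularization of $\limsup L^{-1}\log|h_n-f_{\xi_n}|$. It is defined on $S$ and on the universal cover of a punctured disc about $z_0$. It is subharmonic, or identically $-\infty$. Note that $|f_{\xi_n}|\le e^{o(L)}$ locally uniformly on these domains.

*Step 1: $\chi\le G-G_0$ on $S\setminus I$.* Fix $\eta>0$ and a compact subset of $S$. Enclose this set and $I$ in a curve $\Gamma\subset S$ made of arcs of a large circle and thin loops around the slits. By Lemma 2, we can arrange that $\min(G,d)\ge G_0-\eta$ on $\Gamma$.

Lemma 3 gives approximants $\tilde h_n$ of $f_{\xi_n}$ with $M\le e^{(\eta-G_0)L+o(L)}$. Since $G_0<1$, it follows that $\|h_n-\tilde h_n\|_{dL,s'L}\le e^{(\eta-G_0)L+o(L)}$. By the definition of $B$ and the triangle inequality,
$$|h_n-f_{\xi_n}|\le Be^{(\eta-G_0)L+o(L)}$$
on the compact set. Now let $\eta\to0$.

*Step 2: $\chi\le Cr$ at $z_0(1+re^{i\theta})$, for small $r$ and every $\theta$.* Let $\psi$ be the regularized upper limit of $L^{-1}\log^+|h_n|$. It is subharmonic on $\mathbb C$, and it equals $\chi^+$ on every sheet. By Step 1, $\psi\le(G-G_0)^+$ almost everywhere. The sub-mean inequality extends this bound to every point off $I$. Since $G(z_0)=G_0<d$, the function $G$ is harmonic near $z_0$, and so $|G-G_0|\le Cr$.

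*Step 3: $\chi\le Cr-c\sqrt r$ for small $r$ and $|\theta-\pi|\le\pi/2$.* On $I$ the error is at most $e^{-L+o(L)}$, and on a surrounding ellipse it is at most $e^{CL}$. The two-constants theorem gives $\chi\le-(1+G_0)/2$ near $I$. Since $G\ge0$, we have $\chi-G+G_0<0$ there.

Choose $\lambda_0\in(0,1)$ such that $\lambda_0z_0$ lies in this neighborhood but not in $I$. By Lemma 2(c), $G\le G_0<d$ on the segment $[\lambda_0z_0,z_0]$. So $G$ is harmonic on a thin neighborhood $V$ of the segment that meets no other slit. On the connected set $V\cap S$, the function $\chi-G+G_0$ is subharmonic, nonpositive, and negative somewhere. It is therefore negative everywhere on that set.

The square root maps a small slit disc about $z_0$ to a half-disc. Hopf's boundary lemma at the center of its diameter gives $\chi-G+G_0\le-c\sqrt r$ for $|\theta-\pi|\le\pi/2$.

*Step 4: contradiction.* Write points as $z_0(1+r'e^{i\theta})$, and consider the rectangle $|\log(r'/r)|<1$, $-\pi<\theta<3\pi$. Its conformal shape does not depend on $r$. By Steps 2 and 3 and the two-constants theorem,
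$$\chi\le Cr-c'\sqrt r\qquad\text{for }r'=r,\quad-\pi/2\le\theta\le5\pi/2.$$
For small $r$ the right side is negative, and we may choose $r$ so that this arc contains a probe. By Hartogs' lemma, $h_n-f_{\xi_n}$ is exponentially small in $L$ along the probe. Since $\xi_n=o(L)$ and $\xi_n\in\Xi_n$, this contradicts Lemma 6. ∎

The last lemma shows that a shape of order $L$ does strictly better.

**Lemma 9.** *Assume Condition 1. Let $d\ge1$ and $s>0$. Suppose that $G=G(\cdot;d,s)$ satisfies $G\ge1$ on $Z_\infty$ and $G>1$ on $Z_0$. Then $\Lambda<\mathcal D(d,s)$ along every regular subsequence.*

*Proof.* Choose $R>1$ with $s(R-1)^2\ge4$ and with no point of $Z$ on $|z|=R$. From now on we work in $|z|\le R$. Around the points of $Z_0$, take small disjoint closed discs on which $G>1$. Then choose three constants in order.

1. By part 3 of Condition 1, take $A>\omega_0$ such that $\log|u|\ge-A$ on $S$ outside the open discs.
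2. Put $d'=d+3At$ and $s'=s-Mt$. By the properties of $\mathcal D$, take $M$ so large that $\mathcal D(d',s')\le\mathcal D(d,s)-t$ for all small $t>0$.
3. By part 1 of Condition 1, take $\delta>0$ such that $\log|u|>A+M/s+1$ at all points of $S$ within distance $2\delta R$ of $Z_\infty$.

Let $q=1+At$ and $G'=G(\cdot;d',s')$. Lemma 2(a) gives $G'\ge(s'/s)G$. Hence $G'\ge1-Mt/s$ on the *tips* $\{\lambda z:1\le\lambda\le1+\delta\}$, $z\in Z_\infty$.

For small $t$, we claim that $G'\ge1+3At$ on the circle $|z|=R$, on the discs, and on the rest of the slits. On the circle this follows from Lemma 2(b). On the discs and their slits, it follows because $G$ exceeds 1 by a fixed amount. For $z\in Z_\infty$ and $\lambda\ge1+\delta$, put $s_1=s/(1+\delta)^2$. Then Lemma 2(a)–(c) give
$$G'(\lambda z)\ge G(\lambda z;d,s_1)+G(\lambda z;3At,s'-s_1)\ge1+3At,$$
because $s'-s_1$ and $\operatorname{dist}(\lambda z,I)$ stay bounded below as $t\to0$. This proves the claim.

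Fix such a $t$ with $t<\sigma^2$. Remove from $|z|<R$ the small discs and thin neighborhoods of the slits, and let $\Gamma$ be the boundary of what remains. By continuity, we can make the neighborhoods so thin that $G'>1-Mt/s-t$ on the part of $\Gamma$ near the tips, and $G'>1+2At$ on the rest. In both cases $G'+t\log|u|>q$. Also $d'+t\log|u|\ge1+2At>q$. Lemma 5(b) now gives
$$\Lambda\le\mathcal D(d',s')+\frac{t^2}{2\sigma^2}\le\mathcal D(d,s)-\frac t2 .\qquad∎$$

## Appendix C. Proofs of the Theorems

### Proof of Theorem 1

We claim that, for some $c>0$, $U_n([-cL,cL])\le e^{-cL^2}\pi_n$ for all large $n$. Otherwise, a diagonal choice gives $c_n\to0$ and a regular subsequence satisfying the hypothesis of Lemma 8. The resulting pair $(d,s)$ has $\mathcal D(d,s)\le\Lambda$, while Lemma 9 gives $\Lambda<\mathcal D(d,s)$. This proves the claim.

Next, $U_n(\{|\xi|>C_1L\})\le2e^{-C_1^2L^2/(2\sigma^2)}$. By (8), this is at most $e^{-L^2}\pi_n$ if $C_1$ is large. Lemma 4 and (8) complete the proof.

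Lower bounds on the prior density of $\xi$ were used only near one arbitrary fixed shape and near $tL$ with $t>0$. This justifies Remark 1. ∎

### Proof of Theorem 2

We begin with a covering argument of Bulinskaya type (see Azaïs and Wschebor, 2009). Let $\mathbb C_+$ be the open upper half-plane. Fix values $v_1,\dots,v_k\in\mathbb C$ and a Lebesgue null set $\mathcal N\subset\mathbb C_+^k$. Then:

> (∗) Almost surely, no tuple of distinct points $(z_1,\dots,z_k)\in\mathcal N$ satisfies $w_0(z_j)=v_j$ for all $j$.

To see this, note that real polynomials can interpolate arbitrary values at distinct points of $\mathbb C_+$. The series expansion of $w_0$ therefore shows that $(w_0(z_j))_j$ is a nondegenerate Gaussian vector in $\mathbb R^{2k}$. Its density is bounded uniformly over compact sets of distinct tuples. On the event that $|w_0'|\le K$ on a large disc, the probability of a solution in a ball of radius $r$ is at most $C(Kr)^{2k}$. Cover $\mathcal N$ locally by balls of small total volume, and then let $K\to\infty$. This proves (∗). The same argument, applied to $(w_0(z),w_0'(z))\in\mathbb R^4$, shows that nonreal solutions of $w_0(z)=v_1$ are almost surely simple.

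The zeros of $\Phi(1-\Phi)$ form a countable set with no real points. Hence, almost surely, the zeros of $p_0(1-p_0)$ are nonreal, simple, and on distinct rays. Let $Z_\infty$ be the set of zeros of $1-p_0$. It is nonempty by Picard's theorem, since $1-\Phi$ has at least two zeros.

The function $u$ is holomorphic on the plane slit from $Z_\infty$. Let $Z_0$ be its set of zeros there. Any limit point of a sequence along which $u\to0$ is a zero of $p_0$. It therefore lies off the slits from $Z_\infty$, and so belongs to $Z_0$. Thus Condition 1 holds almost surely.

It suffices to prove the theorem along a fixed regular subsequence. Its limit $\mathcal D$ does not depend on $w_0$. For an integer $J\ge1$ and finite tuples $\mathbf a,\mathbf b$ in $\mathbb C_+$, let $\mathcal M_J(\mathbf a)$ be the set of minimizers of $\mathcal D$ over
$$\{(d,s):\ d\ge1,\ s\ge J^{-2},\ G(a_i;d,s)\ge1\text{ for all }i\}.$$
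With $\inf\emptyset=\infty$, put
$$\lambda_J(\mathbf a,\mathbf b)=\inf\{\lambda>0:\text{ some }(d,s)\in\mathcal M_J(\mathbf a)\text{ has }G(\lambda b_j;d,s)\ge1\text{ for all }j\}.$$

Since $G$ and $\mathcal D$ are continuous, the strict sublevel sets of $\lambda_J$ are projections of Borel sets. So $\lambda_J$ is Lebesgue measurable. Also $\lambda_J(\mathbf a,t\mathbf b)=\lambda_J(\mathbf a,\mathbf b)/t$ for $t>0$, so $\{\lambda_J=1\}$ is null by Fubini's theorem.

Let $\mathbf a_J$ and $\mathbf b_J$ list the points of $Z_\infty$ and $Z_0$ in $\mathbb C_+\cap\{|z|<J+1\}$. By (∗), almost surely,
$$\lambda_J(\mathbf a_J,\mathbf b_J)\ne1\quad\text{for every }J.\tag{11}$$

Fix such a path, and let $\Xi_n$ be the set in the theorem. Suppose that $U_n(\Xi_n)>e^{-3L}\pi_n$ infinitely often, and restrict to those $n$. Lemma 8 gives a pair $(d_0,s_0)$ with $d_0\geq1$, $\mathcal D(d_0,s_0)\le\Lambda$, and $G(\cdot;d_0,s_0)\ge1$ on $Z$.

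On the other hand,
$$\Lambda\le\mathcal D(d,s)\quad\text{whenever }d\ge1\text{ and }G(\cdot;d,s)\ge1\text{ on }Z_\infty.\tag{12}$$
Indeed, $f_{-1}=u-1$ is holomorphic on the plane slit from $Z_\infty$ alone. Apply Lemma 5(a) with parameters $(1+2\eta)(d,s)$ and $q=1+\eta$, on a curve made of a large circle and thin loops around those slits. Letting $\eta\to0$ gives (12).

Choose $J$ with $s_0\ge J^{-2}$. For $d\ge1$ and $s\ge J^{-2}$, Lemma 2(b) gives $G>1$ at all nonreal points with $|z|\ge J+1$. Hence (12) implies that $(d_0,s_0)\in\mathcal M_J(\mathbf a_J)$ and $\mathcal D(d_0,s_0)=\Lambda$. It follows that $\lambda_J(\mathbf a_J,\mathbf b_J)\le1$, and by (11) the inequality is strict.

So there are $(d,s)\in\mathcal M_J(\mathbf a_J)$ and $\lambda<1$ such that $G(\lambda b;d,s)\ge1$ for every entry $b$ of $\mathbf b_J$. By Lemma 2,
$$G(b;d,s)\ge G(b;d,\lambda^2s)+G(b;0,(1-\lambda^2)s)\ge1+2(1-\lambda^2)s(\operatorname{Im}b)^2>1 .$$
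Lemma 9 now gives $\Lambda<\mathcal D(d,s)=\Lambda$, a contradiction.

Thus $U_n(\Xi_n)\le e^{-3L}\pi_n$ eventually along the regular subsequence, for almost every path. Lemma 4, (8) and dominated convergence over $w_0$ finish the proof. ∎

### Proof of Theorem 3

Fix a small circle around a simple zero of $g$. Fix also an ellipse around $I$ and a chain of discs leading to and around the circle, all with closures free of zeros of $g$. As $\delta\to0$, we have $u=\delta g\{1+O(\delta)\}$ on bounded sets. For all small $\delta$, the circle is therefore a probe of the second kind, and a single bound $M_0$ serves in Lemma 7. So $\kappa$ does not depend on $\delta$.

Let $\Xi_n=\{\xi:\operatorname{dist}(\xi,-\mathbb N)\ge e^{-\kappa L}\}$. By Lemma 7 with $C_0=1$, together with (1) and Lemma 1(a),
$$U_n(\Xi_n)\le\Pi(|\xi|>\kappa L)+\max(e^{-L^2},e^{1-\kappa L^2})\le e^{-\kappa'L^2}$$
for large $n$, where $\kappa'>0$ does not depend on $\delta$.

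By Lemma 1(d), choose $s$ with $\limsup L^{-2}D(3L,sL)<\kappa'/2$. Let $\Gamma$ be the circle of radius $1+\sqrt{3/s}$ about the origin, on which $G(\cdot;3,s)\ge3$. If $\delta\max_\Gamma|g|<1$, then $f_{-1}=u-1$ is holomorphic on and inside $\Gamma$. Lemma 5(a), with $d=3$ and $q=2$, gives $\pi_n\ge e^{-\kappa'L^2/2}$ for large $n$. Lemma 4 proves the theorem with $c=\kappa/2$. ∎
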